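# LuCQ: Luck-Corrected Quantiles for Multiple-Intent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple-Intent Inverse Reinforcement Learning (MI-IRL), a reward ensemble is fitted to pooled demonstrations from agents with different goals. Its regret is measured by the Generalized Expected Value Difference (GEVD). We ask when one can learn an ensemble that serves the population as well as the demonstrators served themselves, without assuming that they are few, well separated, or optimal.

We show that this is always possible with two reward features. Given $N$ unlabelled trajectories, our algorithm attains expected GEVD at most $\eta+3/\sqrt N$, where $\eta$ is the demonstrators' own average regret. The bound holds in every finite Markov decision process with known dynamics, and it is independent of the horizon and of the numbers of states, actions and intents. Both the rate and the coefficient of $\eta$ are optimal.

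With three features, no learner can guarantee $C\eta+o(1)$ for any constant $C$, even if every demonstrator supplies any fixed number of trajectories. Finally, for exactly optimal experts with $d$ features and horizon $H$, we show that $(d-2)H+1$ trajectories per demonstrator determine the ensemble up to zero GEVD.

## 1 Introduction

A basic promise of Inverse Reinforcement Learning is that a learner can do as well as its demonstrator without ever identifying the demonstrator's reward [1, 21]. Pooled data complicates this promise. If some taxi passengers care about time and others about cost, a policy that matches the average trip may suit none of them. MI-IRL therefore learns a weighted ensemble of rewards [3, 8].

Snoswell, Singh and Ye [19] introduced the GEVD to evaluate such ensembles. Their LiMIIRL algorithm clusters the demonstrations in feature space and then runs Expectation Maximization (EM). Under separation assumptions, they bound how far EM moves the initial cluster memberships. They also report ensembles with similar likelihoods but quite different GEVD.

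This leaves a more basic question. *Do unlabelled demonstrations suffice to make the GEVD as small as the demonstrators' own regret?* Over arbitrary environments, we show that they do with two reward features and do not with three.

For two features, such as time and cost, we propose Luck-Corrected Quantiles (LuCQ). It needs no behaviour model, no separation, and no knowledge of the number of intents. Its main ingredient is a martingale that removes the effect of chance from a trajectory while keeping the trajectory's regret *convex* in the unknown reward weight.

After the background (Section 2), we describe and analyse LuCQ (Section 3). Section 4 gives the impossibility result for three features, and Section 5 treats exactly optimal experts in any dimension. Earlier work is discussed in Section 6. All proofs are in the appendix.

## 2 Background

The environment is a known finite Markov decision process (MDP) $\langle\mathcal S,\mathcal A,p_0,T,\gamma\rangle$ with $\gamma\in(0,1]$. A trajectory $\tau=(s_1,a_1,\dots,a_H,s_{H+1})$ contains $H$ decisions, with shorter episodes padded by an absorbing state. A *history* is a prefix of a trajectory. We consider only histories whose start state and transitions have positive probability.

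The features $\phi(\tau)=\sum_n\gamma^{n-1}\phi(s_n,a_n,s_{n+1})$ are normalized to lie in $[0,1]^d$. An intent is a vector $\theta$ in the probability simplex of $\mathbb R^d$. We write
$$h(\theta)=\max_\pi \mathbb E_\pi\,\theta^\top\phi(\tau),\qquad \operatorname{reg}(\theta,\pi)=h(\theta)-\mathbb E_\pi\,\theta^\top\phi(\tau).$$
Let $\pi^*_\theta$ be the optimal policy obtained by backward induction, with ties broken by a fixed order on actions.

An *ensemble* is a finitely supported distribution on intents. For a true ensemble $\rho$ and a learned ensemble $\nu$, the metric of [19] is
$$\operatorname{GEVD}(\rho,\nu)=\min\ \mathbb E\,\operatorname{reg}(\theta,\pi^*_{\theta'}),$$
where the minimum is over couplings of $\theta\sim\rho$ and $\theta'\sim\nu$.

A *population* consists of any number of experts with weights $\rho_k$, intents $\theta_k$ and policies $\pi_k$. The policies are arbitrary, and may be randomized and history dependent. The population's own regret is
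$$\eta=\sum_k\rho_k\operatorname{reg}(\theta_k,\pi_k).$$
We draw $N$ demonstrators independently from the population. In the unlabelled setting, each supplies one trajectory. With *$m$ linked demonstrations*, each supplies $m$ independent trajectories that are known to share a demonstrator, as in [16].

## 3 The LuCQ Algorithm

Let $d=2$, and identify $\theta=(1-t,t)$ with $t\in[0,1]$. The return of a trajectory is
$$r_t(\tau)=y(\tau)+t\,x(\tau),\qquad y=\phi_1,\quad x=\phi_2-\phi_1\in[-1,1].$$

Two obstacles remain even in this setting. The first is luck. Suppose the start state contributes $\pm0.6$ to $x$ with equal probability, and two equally common experts contribute $+0.2$ and $-0.2$. Then 2-means sorts the trajectories by start state, and its labels are independent of intent.

The second is that choices are not monotone in $t$. Ignoring normalization, let *stop* return $0$. Let *go* lead with equal probability to a return of $-1$ or to a choice between the returns $\pm4(2t-1)$. Then *go* is strictly better exactly when $|2t-1|>1/4$. The trajectory with return $-1$ is thus produced by both extreme intents, but not by the intent midway between them.

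LuCQ handles both obstacles in three steps. Put $J=\lceil2\sqrt N\rceil$ and $t_j=j/J$. For $w=(w_0,\dots,w_J)$, define the slopes
$$\partial_jw=J(w_j-w_{j-1})\quad(1\le j\le J),\qquad \partial_0w=-1,\qquad\partial_{J+1}w=1.$$
Let $\mathcal C=\{w:\partial_0w\le\partial_1w\le\dots\le\partial_{J+1}w\}$ be the set of convex sequences with slopes in $[-1,1]$. Inequalities between vectors are coordinatewise.

**Step 1: Plan.** Run value iteration at each $t_j$. For a history $u$, let $v^u_j$ be the largest expected total return $r_{t_j}$ given $u$, including the return already collected. A maximum of affine functions with slopes in $[-1,1]$ is convex with such slopes, so $v^u\in\mathcal C$. For the empty history, $v^\varnothing_j=h(t_j)$. Set
$$c_j=\partial_jv^\varnothing,\qquad x_j=\mathbb E_{\pi^*_{t_j}}x(\tau).$$
The expected return of $\pi^*_{t_j}$ is a line of slope $x_j$ that supports $h$ at $t_j$. Hence $x_{j-1}\le c_j\le x_j$ for $1\le j\le J$. Choose $\beta_j\in[0,1]$ with $c_j=(1-\beta_j)x_{j-1}+\beta_jx_j$, and define the ensembles
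$$\nu_j=(1-\beta_j)\delta_{t_{j-1}}+\beta_j\delta_{t_j},\qquad \nu_0=\delta_0,\qquad\nu_{J+1}=\delta_1 .$$

**Step 2: Correct for luck.** Carry an *envelope* $W^u\in\mathcal C$ along each demonstration, starting from $W^\varnothing=v^\varnothing$. When the agent acts, leave the envelope unchanged. When the environment draws a state after $u$, with probabilities $p_s>0$, solve the linear program
$$\max\ \sum_s p_s\sum_jw^s_j\quad\text{subject to}\quad w^s\in\mathcal C,\quad w^s\ge v^{us},\quad\sum_sp_sw^s\le W^u. \tag{1}$$
Select an optimizer by a fixed rule that does not look at the state drawn, and put $W^{us}=w^s$. At the end of the trajectory, record the scores
$$g_j(\tau)=\big(x(\tau)-\partial_jW^\tau\big)_+,\qquad j=0,\dots,J+1 .$$

**Step 3: Take quantiles.** Let $\hat B_j$ be the average of $g_j$ over the $N$ demonstrations. For $\alpha\in(0,1)$, let $j(\alpha)$ be the smallest minimizer of $\alpha c_j+\hat B_j$. Output
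$$\hat\nu=\int_0^1\nu_{j(\alpha)}\,d\alpha .$$

The algorithm uses $J+1$ runs of value iteration, $N(H+1)$ linear programs with at most $|\mathcal S|(J+1)$ variables each, and one lower envelope of $J+2$ lines.

### 3.1 Theoretical Analysis

We begin with the fact that program (1) loses nothing. This is a discrete form of a classical decomposition property of the convex order [7, 20], and we give a direct proof.

**Lemma 1.** *If $W^u\in\mathcal C$ and $W^u\ge\sum_sp_sv^{us}$, then (1) has an optimizer, and every optimizer satisfies $\sum_sp_sw^s=W^u$.*

It follows that the envelope is a martingale, whatever the demonstrator does.

**Lemma 2.** *For every trajectory, $W^\tau\in\mathcal C$ and $W^\tau_j\ge r_{t_j}(\tau)$ for all $j$. For every policy $\pi$ and all $j$, $\mathbb E_\pi W^\tau_j=h(t_j)$.*

Thus $W^\tau_j-r_{t_j}(\tau)$ is a nonnegative, unbiased estimate of $\operatorname{reg}(t_j,\pi)$ that is convex in $j$. The familiar sum of action gaps $V^*-Q^*$ along a trajectory is also nonnegative and unbiased, but it need not be convex. On the trajectory with return $-1$ above, it equals $(1/2-2|2t-1|)_+$.

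Convexity gives the second part of the next lemma. Write $x_\pi=\mathbb E_\pi x$, $y_\pi=\mathbb E_\pi y$ and $\bar g=\frac1J\sum_{j=1}^Jg_j$.

**Lemma 3.** *For every policy $\pi$:*

*(a) $\mathbb E_\pi g_j\ge(x_\pi-c_j)_+$ for $0\le j\le J+1$;*

*(b) $\mathbb E_\pi\bar g\le h(0)-y_\pi$.*

Part (a) says that the scores never understate the spread of the population's behaviour. Part (b) says that any overstatement is affordable: optimal policies can reproduce the reported spread without lowering the average of $y$. Extra spread can only help once policies are matched to intents, which leads to our main result.

**Theorem 1.** *Let $d=2$. For every MDP and every population, LuCQ satisfies*
$$\mathbb E\operatorname{GEVD}(\rho,\hat\nu)\le\eta+\frac3{\sqrt N}.$$
*With probability at least $1-\delta$, it satisfies $\operatorname{GEVD}(\rho,\hat\nu)\le\eta+\big(3+\sqrt{8\ln(1/\delta)}\big)/\sqrt N$.*

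For optimal experts the GEVD therefore tends to zero, however much their feature vectors overlap and however they break ties. The theorem concerns the ensemble, and does not claim that individual trajectories can be labelled.

The theorem also covers Boltzmann and maximum causal entropy demonstrators with unknown, differing temperatures. It does require that demonstrators follow policies. This excludes trajectory models that reweight the environment's own randomness.

The same result applies when the intents lie on a known segment in any feature space, by using the two endpoint rewards as features. If each true return is only uniformly within $\varepsilon$ of some $r_t$, inequality (4) in the appendix gives the same bounds with an additional $2\varepsilon$.

Neither term of Theorem 1 can be improved, apart from the constant 3.

**Proposition 1.** *There is an MDP with $d=2$, $H=1$ and two actions with the following properties.*

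*(a) Every learner has expected GEVD at least $1/(16\sqrt N)$ on some population with $\eta=0$.*

*(b) For $C<1$, no learner has expected GEVD at most $C\eta+o(1)$ on all populations.*

## 4 Impossibility with Three Features

One might hope to handle a third feature by linking a few demonstrations, or by accepting a larger multiple of $\eta$. Even the two together are insufficient.

**Theorem 2.** *Let $d=3$. For every $m\ge1$ and $C\ge1$, there are an MDP with $H=1$, two populations, and $\varepsilon>0$ with the following property. For every $N$, every learner given $m$ linked demonstrations from each of $N$ demonstrators has*
$$\mathbb E\operatorname{GEVD}(\rho,\hat\nu)\ge C\eta+\varepsilon$$
*on at least one of the two populations.*

In the construction, each demonstrator gets its most important decisions right and is careless about much cheaper ones. These cheap mistakes conceal whether one particular intent is present at all. The resulting $\varepsilon$ decreases rapidly with $m$ and $C$, and we do not determine its best value.

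## 5 Optimal Experts with Any Number of Features

The mistakes in Theorem 2 are essential. Without them, a bounded number of linked demonstrations suffices for identification, regardless of the numbers of intents, states and actions.

**Theorem 3.** *Let $d\ge2$ and $m=(d-2)H+1$, and suppose that an expert with intent $\theta$ follows $\pi^*_\theta$. If ensembles $\rho$ and $\rho'$ induce the same distribution of $m$ linked demonstrations, then $\operatorname{GEVD}(\rho,\rho')=0$. The value of $m$ cannot be reduced when $d=2$, when $H=1$, or when $(d,H)=(3,2)$.*

So with three features, two demonstrations always suffice for one-step problems, while a second step can make a third necessary. We do not know whether the required number keeps growing with $H$.

## 6 Related Work

**Multiple-intent IRL.** Existing methods use EM [3, 16, 19], Bayesian nonparametrics [8], or learned trajectory embeddings [14]. The closest guarantee is that of [19], which assumes separation and concerns cluster memberships. Recent guarantees for multi-objective imitation [18] use a separate dataset for each expert. To our knowledge, Theorem 1 is the first guarantee of vanishing excess GEVD from unlabelled trajectories in arbitrary MDPs. It is a population version of the apprenticeship guarantees of [1, 21].

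**Identification of mixtures.** General mixtures of $K$ components require $2K-1$ linked observations [22]. One observation suffices for static choice under a single-crossing or progressive ordering [2, 11]. The example in Section 3 shows that sequential choices need not be ordered by the reward weight. Work on dynamic discrete choice identifies heterogeneity under a structural model of decision noise [6], whereas Theorem 1 assumes no such model.

Distributions over a concept class are determined by marginals of size equal to its VC dimension [24]. The spanning lemma of Hanneke et al., stated in [15], is a multiclass counterpart. Lemma 4 below and the case $H=1$ of Theorem 3 belong to this line of work, and the proof of Lemma 4 uses Wegner's sweeping argument [23]. The new parts of Theorem 3 concern $H>1$, where the intents consistent with an observation need not form a convex set.

**Martingale duality and stochastic orders.** Martingales that make an optimal value dominate every realized return are the basis of information relaxation [5, 17]. Brown and Smith [4] design such penalties to preserve convexity in the *decisions*. Lemma 2 preserves convexity in the *reward weight*, in an arbitrary finite MDP. Step 3 uses the standard duality between stop-loss transforms and integrated quantiles, together with monotone coupling [9]. The use of parity to match low-order marginals in our lower bounds is also standard.

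## 7 Conclusion

When intents differ along one known trade-off, unlabelled demonstrations suffice to match the demonstrators in GEVD at the optimal rate, with no clustering. With two independent trade-offs, no fixed number of linked demonstrations gives even a constant-factor guarantee, although exactly optimal experts remain identifiable.

Our results are theoretical and assume known dynamics. Two questions left open are the best floor $\varepsilon$ in Theorem 2 and the true dependence on the horizon in Theorem 3.

## Appendix A: Theoretical Analysis of LuCQ – Proofs

**Proof of Lemma 1.** The choice $w^s=v^{us}$ is feasible. The feasible set is closed, and it is bounded because every $p_s$ is positive. So an optimizer exists.

Take any optimizer, and put $\bar w=\sum_sp_sw^s$ and $e=W^u-\bar w\ge0$. Suppose $e\ne0$. If $e$ is constant, adding it to every $w^s$ gives a better feasible solution, a contradiction.

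Otherwise, choose an index $j$ that maximizes $e$ and has a neighbour at which $e$ is strictly smaller. Then
$$\partial_j\bar w\le\partial_jW^u\le\partial_{j+1}W^u\le\partial_{j+1}\bar w,$$
and at least one of the outer inequalities is strict. This includes $j=0$ and $j=J$, where the corresponding outer inequality is an equality by convention.

Hence $\partial_jw^s<\partial_{j+1}w^s$ for some $s$. Increase the single coordinate $w^s_j$ slightly. This moves the two slopes towards each other and changes no other slope, so $w^s$ stays in $\mathcal C$. Since $e_j>0$, the other constraints also remain satisfied. The objective increases, a contradiction. ∎

**Proof of Lemma 2.** We show by induction that $W^u\in\mathcal C$ and $W^u\ge v^u$. This holds for the empty history.

After an action $a$, we have $W^{ua}=W^u\ge v^u\ge v^{ua}$. When a state is drawn, $v^u=\sum_sp_sv^{us}$, so Lemma 1 applies. It gives $W^{us}\in\mathcal C$, $W^{us}\ge v^{us}$ and $\sum_sp_sW^{us}=W^u$.

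For a complete trajectory, $v^\tau_j=r_{t_j}(\tau)$, which proves the first claim. Under any policy, actions leave $W$ unchanged and state draws preserve its conditional mean. Thus $\mathbb E_\pi W^\tau=v^\varnothing$. ∎

**Proof of Lemma 3.** Lemma 2 gives $\mathbb E_\pi\partial_jW^\tau=c_j$, so (a) follows from Jensen's inequality.

For (b), the slopes of $W^\tau$ are nondecreasing. The indices $j\in\{1,\dots,J\}$ with $g_j(\tau)>0$ therefore form an initial segment $\{1,\dots,l\}$, possibly with $l=0$. Telescoping gives
$$\bar g(\tau)=t_l\,x(\tau)-W^\tau_l+W^\tau_0\le W^\tau_0-y(\tau),$$
where we used $W^\tau_l\ge y(\tau)+t_lx(\tau)$. Taking expectations proves (b). ∎

**Proof of Theorem 1.** Let $(t,\pi)$ be a random member of the population, and write $\mathbf E$ for the average over it. Let $P$ and $P_N$ denote the population and empirical averages over trajectories, so that $\hat B_j=P_Ng_j$. We fix the sample until the last step.

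*The return of $\nu_j$.* Define the line
$$\ell_j(t)=h(0)-\frac1J\sum_{l=1}^J(c_j-c_l)_++c_jt .$$
We claim that following $\pi^*_{t'}$ with $t'\sim\nu_j$ has expected return at least $\ell_j(t)-1/(2J)$ under every intent $t\in[0,1]$.

For $1\le j\le J$, monotonicity of the $c_l$ gives $\ell_j(t_j)=h(0)+\frac1J\sum_{l=1}^jc_l=h(t_j)$. The expected return of $\nu_j$ is also a line of slope $c_j$. Its value at $t_j$ is
$$h(t_j)-\frac{(1-\beta_j)(c_j-x_{j-1})}{J}=h(t_j)-\frac{\beta_j(1-\beta_j)(x_j-x_{j-1})}J\ge h(t_j)-\frac1{2J}.$$
For the two remaining indices,
$$\ell_0(t)=h(0)-t\le h(0)+x_0t,\qquad \ell_{J+1}(t)=h(1)+(t-1)\le h(1)+x_J(t-1).$$
The right-hand sides are the returns of $\nu_0$ and $\nu_{J+1}$. This proves the claim.

*The coupling.* Let $\alpha$ be uniform on $(0,1)$, and let $t(\alpha)$ be nonincreasing with law $\rho$. Given $\alpha$, draw $t'\sim\nu_{j(\alpha)}$. This couples $\rho$ and $\hat\nu$. Let $V$ be the expected return of $\pi^*_{t'}$ under the intent $t(\alpha)$. Then
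$$\operatorname{GEVD}(\rho,\hat\nu)\le\mathbf E\,h(t)-V,\qquad V\ge\int_0^1\ell_{j(\alpha)}(t(\alpha))\,d\alpha-\frac1{2J}.$$

Put $\Lambda(\alpha)=\min_j(\alpha c_j+\hat B_j)$. This function is concave and piecewise linear, with derivative $c_{j(\alpha)}$ almost everywhere. Also $\Lambda(0)=0$, since all $\hat B_j\ge0$ and $\hat B_{J+1}=0$.

*The intercepts.* The derivative of $\Lambda$ is nonincreasing, so for every $l$,
$$\int_0^1(c_{j(\alpha)}-c_l)_+\,d\alpha=\max_{0\le\alpha\le1}\big(\Lambda(\alpha)-\alpha c_l\big)\le\hat B_l .$$
Averaging over $l=1,\dots,J$ and using Lemma 3(b),
$$\int_0^1\ell_{j(\alpha)}(0)\,d\alpha\ \ge\ h(0)-P_N\bar g\ \ge\ \mathbf E\,y_\pi-(P_N-P)\bar g. \tag{2}$$

*The slopes.* For $b\in[0,1]$, let $a(b)=\rho(t>b)$. Up to a null set, $t(\alpha)>b$ exactly when $\alpha<a(b)$. Hence
$$\int_0^1t(\alpha)\,c_{j(\alpha)}\,d\alpha=\int_0^1\Lambda(a(b))\,db .$$
For every $j$, Lemma 3(a) gives
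$$\mathbf E\big[x_\pi\mathbf 1\{t>b\}\big]\le a(b)c_j+\mathbf E(x_\pi-c_j)_+\le a(b)c_j+Pg_j .$$
Apply this at an index attaining $\Lambda(a(b))$, and integrate over $b$. We obtain
$$\int_0^1t(\alpha)\,c_{j(\alpha)}\,d\alpha\ \ge\ \mathbf E[t\,x_\pi]-\max_j(P-P_N)g_j. \tag{3}$$

Adding (2) and (3) yields
$$V\ge\mathbf E[y_\pi+t\,x_\pi]-Z-\frac1{2J},\qquad Z=\max_j\,(P_N-P)(\bar g-g_j). \tag{4}$$
The first term on the right is the demonstrators' own average return. Therefore $\operatorname{GEVD}(\rho,\hat\nu)\le\eta+Z+1/(2J)$.

*Concentration.* The functions $g_j$ do not depend on the sample, take values in $[0,2]$, and are nonincreasing in $j$. For each $b$, the events $\{g_j>b\}$ are therefore the upper tail events of one integer-valued random variable. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [10, 12] gives
$$\Pr\Big(\max_j\big|(P-P_N)\mathbf 1\{g_j>b\}\big|>\xi\Big)\le2e^{-2N\xi^2}.$$
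Integrating over $\xi$, this maximum has expectation at most $\sqrt{\pi/(2N)}$.

Since $g_j=\int_0^2\mathbf 1\{g_j>b\}\,db$ and $(P_N-P)\bar g$ has mean zero, we get $\mathbb EZ\le\sqrt{2\pi/N}$. Now $1/(2J)\le1/(4\sqrt N)$ and $\sqrt{2\pi}+1/4<3$, which proves the bound in expectation.

Changing one trajectory changes $Z$ by at most $4/N$. McDiarmid's inequality [13] then gives $\Pr(Z>\mathbb EZ+\xi)\le e^{-N\xi^2/8}$, which proves the second bound. ∎

**Proof of Proposition 1.** Take one start state and two actions, with features $(1,0)$ and $(0,1)$. Let the true ensemble put weight $p$ on $t=1$ and the rest on $t=0$. If a learned ensemble chooses the second action with total weight $\hat p$, its GEVD is $|\hat p-p|$.

(a) Take optimal experts and $p=1/2\pm\xi$, where $\xi=1/(8\sqrt N)$. The Kullback–Leibler divergence between the two samples is at most $4N\xi^2/(1/4-\xi^2)\le18/64$. By Pinsker's inequality, their total variation distance is at most $3/8$. The two risks sum to at least $2\xi(1-3/8)$, so one of them is at least $1/(16\sqrt N)$.

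(b) Let every demonstrator choose the first action. Take either $p=0$, so that $\eta=0$, or $p=1$, so that $\eta=1$. The data are identical and the two risks sum to $1$. The proposed guarantee would give $1\le C+o(1)$. ∎

## Appendix B: More Than Two Features – Additional Results and Proofs

In the examples below, intents are finitely many points $z\in\mathbb R^{d-1}$, and returns are affine functions of $z$. This fits the model of Section 2. An affine change of coordinates places the intents in the simplex, on which affine functions are linear in $\theta$. A common positive rescaling and shift then places the trajectory features in $[0,1]^d$. All regrets are multiplied by the same positive constant.

**Proof of Theorem 2.** Let $q=6C\cdot2^{m+2}$. There are $m+1$ equally likely start states $i=1,\dots,m+1$. In state $i$, action $0$ returns $0$ and action $1$ returns $q^i(z_1-iz_2)$.

For $j=0,\dots,m+1$, let intent $j$ be $z=q^{-j}(2j+1,\,2)$. Under this intent, action $1$ in state $i$ returns
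$$q^{i-j}\big(2(j-i)+1\big).$$
This is positive for $i<j$, equal to $1$ for $i=j$, and less than $-1$ for $i>j$. Every regret below is a sum over states multiplied by a common constant $\kappa>0$.

Identify deterministic policies with vectors $b\in\{0,1\}^{m+1}$. Give the expert with policy $b$ the intent $j=\max\{i:b_i=1\}$, with $j=0$ if $b=0$. This expert errs only in states $i<j$, so its regret is at most
$$\kappa\sum_{n\ge1}(2n+1)q^{-n}\le\kappa\sum_{n\ge1}(3/q)^n\le6\kappa/q .$$

Let population $A$ be uniform over the vectors $b$ of even weight, and population $B$ uniform over those of odd weight. Both satisfy $C\eta\le\kappa2^{-m-2}$. Any $m$ demonstrations reveal at most $m$ coordinates of $b$, and these are uniformly distributed under both populations. So the data have the same law in both cases.

Intent $0$ has weight $2^{-m}$ in $A$ and weight zero in $B$. Under intent $0$, every policy $b\ne0$ has regret at least $\kappa$. Under every other intent, the policy $b=0$ has regret at least $\kappa$.

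Let $\hat p$ be the weight that $\hat\nu$ gives to rewards whose optimal policy is $b=0$. Then
$$\operatorname{GEVD}(\rho^A,\hat\nu)\ge\kappa(2^{-m}-\hat p),\qquad\operatorname{GEVD}(\rho^B,\hat\nu)\ge\kappa\hat p .$$
Since $\hat p$ has the same law under both populations, one of the two expectations is at least $\kappa2^{-m-1}$. Take $\varepsilon=\kappa2^{-m-2}$. ∎

For Theorem 3 we need one more lemma.

**Lemma 4.** *Let $P_1,\dots,P_n$ be maps with convex level sets, defined on a convex subset of $\mathbb R^D$ with $D\ge1$. Let $\lambda$ be a finitely supported signed measure whose image under $(P_1,\dots,P_n)$ is nonzero. Then its image under $(P_i)_{i\in I}$ is nonzero for some $I$ with $1\le|I|\le D$.*

**Proof.** Move the mass in each joint level set to one point of that set, and discard zero masses. This changes none of the images. The remaining support $X$ is nonempty, and its points have distinct joint values.

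For $\theta\in X$, put
$$C_i(\theta)=\operatorname{conv}\{\theta'\in X:P_i(\theta')=P_i(\theta)\},\qquad C(\theta)=\bigcap_iC_i(\theta).$$
Each $C(\theta)$ is compact, contains $\theta$, and lies in the joint level set of $\theta$. So these sets are pairwise disjoint. Let $e(\theta)$ be the lexicographically least point of $C(\theta)$, and choose the $\theta$ with the greatest $e(\theta)$.

The set $L$ of points lexicographically below $e(\theta)$ is convex and nonempty, and it misses $\bigcap_iC_i(\theta)$. By Helly's theorem, some subfamily of at most $D+1$ of the sets $L,C_1(\theta),\dots,C_n(\theta)$ has empty intersection. This subfamily includes $L$, because the other sets share $\theta$. Hence $L\cap\bigcap_{i\in I}C_i(\theta)=\emptyset$ for some $I$ with $1\le|I|\le D$.

Suppose $\theta'\in X$ agrees with $\theta$ on every $P_i$ with $i\in I$. Then $C(\theta')\subseteq\bigcap_{i\in I}C_i(\theta)$, so $e(\theta')\ge e(\theta)$. Maximality and disjointness force $\theta'=\theta$. The image therefore has an atom of mass $\lambda(\theta)\ne0$. ∎

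**Proof of Theorem 3.** Put $D=d-1$. For a history $u$ ending in a state, a *plan* from $u$ is a deterministic policy restricted to the histories that it can reach from $u$. Let $P_u(\theta)$ be the plan of $\pi^*_\theta$ from $u$.

*Convexity.* A given plan equals $P_u(\theta)$ exactly when the following holds at every decision that it reaches. The expected return of continuing with the plan is at least the optimal value of each action, and is strictly greater for actions that precede the plan's action in the tie-breaking order. The return of the plan is linear in $\theta$, and each optimal action value is convex in $\theta$. So the level sets of $P_u$ are convex.

*Identification.* Suppose $\operatorname{GEVD}(\rho,\rho')>0$, and put $\lambda_1=\rho-\rho'$. The image of $\lambda_1$ under the plans from all start states is nonzero, since otherwise coupling equal plans would give zero regret. Lemma 4 gives a set $U_1$ of between $1$ and $D$ start states for which the image is still nonzero.

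Inductively, suppose $U_n$ consists of between $1$ and $D$ histories at decision $n$, and $\lambda_n$ has nonzero image under $(P_u)_{u\in U_n}$. A plan from $u$ consists of an action together with a plan from each successor of that action. We can therefore record actions $(a_u)_{u\in U_n}$ such that the restriction $\lambda_{n+1}$ of $\lambda_n$ to the intents taking these actions has nonzero image under the plans from all successors.

If $n<H$, Lemma 4 selects $U_{n+1}$ from those successors. If $n=H$, the successors are terminal, so $\lambda_{H+1}$ has nonzero total mass.

The recorded histories $ua_u$ form a forest under extension. At each level $n<H$ at least one of them is extended, so at most $D-1$ are maximal. At level $H$ at most $D$ are maximal. The number of maximal histories is thus at most
$$(D-1)(H-1)+D=m .$$

Assign each maximal history to a different demonstration, and consider the event that these demonstrations begin with their assigned histories. Its probability under $\pi^*_\theta$ is a constant $Q>0$ if $\theta$ takes all recorded actions, and is zero otherwise. Its probabilities under $\rho$ and $\rho'$ differ by $Q$ times the total mass of $\lambda_{H+1}$, which is nonzero. This proves the first claim.

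*Sharpness for $d=2$ and for $H=1$.* For $d=2$, at least one demonstration is clearly needed.

For $H=1$, take $D$ equally likely start states, with a choice between returns $0$ and $z_i$ in state $i$. Take the uniform ensembles on the even and odd points of $\{-1,1\}^D$. They give the same law to $D-1$ demonstrations. Their GEVD is positive, because distinct points have distinct, uniquely optimal policies.

*Sharpness for $(d,H)=(3,2)$.* Take two equally likely start states, $f$ and $g$. In each, *stop* returns $100$, and *go* leads to one of two equally likely states where the agent chooses a sign. The returns are as follows.

- After $f$, they are $\pm2(z_1+1)$ in one state and $\pm4(z_2+1)$ in the other.
- After $g$, they are $\pm4(z_1-1)$ in one state and $\pm2(z_2-1)$ in the other.

Thus *go* is worth $|z_1+1|+2|z_2+1|$ at $f$, and $2|z_1-1|+|z_2-1|$ at $g$. Let $\rho$ and $\rho'$ be uniform on the following seven points each:
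$$\rho:\ (-200,-200),\ (200,0),\ (0,200),\ (10,-60),\ (-10,60),\ (60,10),\ (-60,-10);$$
$$\rho':\ (200,200),\ (-200,0),\ (0,-200),\ (10,60),\ (-10,-60),\ (60,-10),\ (-60,10).$$

Write $F_{\rm stop}$ and $F_{\pm\pm}$ for unit masses on the five plans from $f$, and similarly $G_{\rm stop}$ and $G_{\pm\pm}$ for $g$. Put $\sigma_F=F_{++}-F_{+-}-F_{-+}+F_{--}$, and define $\sigma_G$ likewise. Evaluating the fourteen points shows that the image of $7(\rho-\rho')$ on pairs of plans is
$$\sigma_F\otimes(G_{--}-G_{\rm stop})-(F_{++}-F_{\rm stop})\otimes\sigma_G ,$$
in which the term $F_{++}\otimes G_{--}$ cancels.

Both marginals of this measure vanish, so two demonstrations from the same start state cannot distinguish the ensembles. A single trajectory reveals at most one sign, so its probability integrates to zero against $\sigma_F$ if it starts at $f$, and against $\sigma_G$ if it starts at $g$. Hence one demonstration from each start state cannot distinguish them either.

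Finally, the fourteen intents have distinct pairs of plans, and every choice between stopping and going, or between signs, is strict. Therefore $\operatorname{GEVD}(\rho,\rho')>0$. ∎
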